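# Frame Shrinkage, Bregman Methods and Near Minimizers with Constant 1 + ε

Claude

*Autonomous unpublished manuscript*

**Abstract** One step of Haar wavelet shrinkage is known to minimize the Rudin-Osher-Fatemi functional up to an absolute factor. We show that this factor can be lowered to $1+\varepsilon$ by a number of Haar frame shrinkage steps which depends on $\varepsilon$ alone. For periodic $2^J\times2^J$ images and two standard discretizations of the isotropic total variation, $K$ steps of a Bregman method give the factor $1+C\log^2K/K$. The constant $C$ is independent of the image, the resolution and the regularization parameter. The forward-backward, multistep and alternating split Bregman algorithms with their usual initialization have no such uniform convergence, even for the best scalar penalty parameter. For Besov-norm regularization with a localized Parseval frame, we prove that Setzer's iterated frame shrinkage needs no modification: it attains the factor $1+Ck^{-\alpha}$, where $C$ and $\alpha>0$ depend only on the localization.

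**Keywords** near minimizers · frame shrinkage · total variation · Bregman methods · alternating split Bregman algorithm · image denoising

## 1 Introduction

Variational denoising defines the restored image as the minimizer of an energy. Two classical choices are the Besov-norm model of (DeVore and Lucier 1992) and the model of (Rudin et al 1992),
$$E(u)=\tfrac12\|u-f\|_2^2+\lambda\|u\|_{B^1_{1,1}},\tag{1}$$
$$E(u)=\tfrac12\|u-f\|_2^2+\lambda\int|\nabla u|.\tag{2}$$
A procedure yields *near minimizers with constant $\kappa$* if its output satisfies $E(u)\le\kappa\min E$ for all $f$ and $\lambda$. Cohen et al (1999) proved that one Haar shrinkage step has this property for (2), see also (Bechler et al 2006). The constant is absolute, but their argument does not bring it close to one.

Iterative methods have the opposite strength. Setzer (2011) showed that for Parseval frames the forward-backward method and the alternating split Bregman algorithm of (Goldstein and Osher 2009), both with parameter one, reduce to the same *iterated frame shrinkage*. It converges to the exact minimizer. However, the standard error bounds involve the norm of a dual solution, which is not controlled by $\min E$ uniformly in the resolution. We ask whether both advantages can be had at once: does a number of frame shrinkage steps depending only on $\varepsilon$ give near minimizers with constant $1+\varepsilon$?

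For periodic images with $N=4^J$ pixels we obtain the following answers.

- For (2), discretized by forward differences or by the one-level Haar frame, $K\ge8$ steps of Algorithm III below give
$$E(u)\le\Big(1+C\,\frac{\log^2K}{K}\Big)\min E\tag{3}$$
with an absolute constant $C$ (Theorem 4). A step has the complexity $O(N\log N)$ of an undecimated Haar transform.
- For (1) with a localized frame, Setzer's algorithm gives the constant $1+Ck^{-\alpha}$ after $k$ steps (Theorem 2).
- For (2), no fixed number of steps of the algorithms compared in (Setzer 2011), started from $f$, gives a constant below $5/4$. This includes the alternating split Bregman algorithm with the best scalar parameter (Proposition 2). An explicit pixel-dependent parameter and a shrinkage initialization remove the obstruction (Corollary 1).

The closest earlier result on resolution-independent iteration is (Jacobs et al 2019). For data with values in $[0,1]$, it bounds the absolute error of a tuned Douglas-Rachford method by $O(k^{-2/3})$, with a constant depending on $\lambda$ and on the total variation of the solution. Estimate (3) improves the exponent and is relative and uniform. The rate $1/k$ is known for box-simplex games (Sherman 2017; Jambulapati and Tian 2023), and fast graph algorithms for total variation problems appear in (Chin et al 2013; Kyng et al 2019). The iteration counts in these works grow with $N$. Approximations of (2) by Haar shrinkage are also studied in (Kamilov 2015; Sauer and Stock 2022).

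The first part of this paper proves two general convergence estimates by adapting known techniques. The second part applies to image denoising. Its central step is Theorem 3: the minimum of (2) is almost attained by correcting the ordinary frame shrinkage on a small set of coefficients which can be read off from the data.

## 2 Bregman iterations for variational problems

Let $\Omega$ be a finite set of pixels. For a vector field $b$ on $\Omega$, we write $|b|$ for its pointwise Euclidean length and $\|b\|_1=\sum_x|b(x)|$. Let $B=\{b:|b|\le1\}$. A bar denotes the mean of the first $k$ iterates, e.g., $\bar u^{(k)}=(u^{(1)}+\dots+u^{(k)})/k$.

### 2.1 Entropic splitting

Let $I$ be a finite index set with weights $\nu_i>0$. Let $d_0$ and $a_i$ be vector fields with $\|a_i\|_1\le1$, and let $G:\mathbb R^I\to\mathbb R$ be convex and differentiable. Consider
$$\min_{\mu\ge0}\ F(\mu):=G(\mu)+\|d(\mu)\|_1,\qquad d(\mu):=d_0+\sum_i\nu_i\mu_ia_i .$$
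We use the Bregman distance of the entropy and its elementary lower bound
$$\mathrm{KL}(\mu,\mu'):=\sum_i\nu_i\Big(\mu_i\log\frac{\mu_i}{\mu_i'}-\mu_i+\mu_i'\Big)\ \ge\ H(\mu,\mu'):=\sum_i\nu_i\big(\sqrt{\mu_i}-\sqrt{\mu_i'}\big)^2 .$$
For a constant $\beta>0$ put
$$w(\mu):=\sum_i\nu_i\mu_i|a_i|,\qquad R(\mu,b):=\tfrac12\langle w(\mu),|b|^2\rangle+30\,\mathrm{KL}(\mu,\beta).$$
Coupled regularizers of this kind are due to Sherman (2017). We use the form in (Jambulapati and Tian 2023), with one update of each variable per step.

**Algorithm I (Entropic Splitting)**
Initialization: $\mu^{(0)}:=\beta$.
For $k=1,2,\dots$ compute, with $0/0:=0$,
$$\begin{aligned}
s^{(k)}&:=d(\mu^{(k-1)})+\textstyle\sum_{m=1}^{k-1}d(\mu^{(m)}),\\
b^{(k)}&:=s^{(k)}/\max\{|s^{(k)}|,\,w(\mu^{(k-1)})\},\\
\mu^{(k)}&:=\operatorname*{argmin}_{\mu\ge0}\big\{kG(\mu)+k\langle\bar b^{(k)},d(\mu)\rangle+R(\mu,b^{(k)})\big\}.
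\end{aligned}$$

**Theorem 1** *For all $\mu\ge0$ and $k\ge1$,*
$$F(\bar\mu^{(k)})\le F(\mu)+\frac1k\Big(\tfrac12\sum_i\nu_i\mu_i+30\,\mathrm{KL}(\mu,\beta)\Big).$$

Proof: Let $\mathcal L(\mu,b)=G(\mu)+\langle b,d(\mu)\rangle$ and
$$\Psi_k(\mu,b):=\sum_{m=1}^k\big(\mathcal L(\mu^{(m)},b)-\mathcal L(\mu,b^{(m)})\big)-R(\mu,b).$$
We show by induction that
$$\Psi_k(\mu,b)+18H(\mu,\mu^{(k)})\le0\qquad\text{for all }\mu\ge0,\ b\in B.\tag{4}$$
This is clear for $k=0$. Let $k\ge1$. The point $\mu^{(k)}$ maximizes $\Psi_k(\cdot,b^{(k)})$, which remains concave after adding $30\,\mathrm{KL}(\cdot,\beta)$. Hence
$$\Psi_k(\mu,b^{(k)})\le\Psi_k(\mu^{(k)},b^{(k)})-30H(\mu,\mu^{(k)}).\tag{5}$$

Put $t=|b-b^{(k)}|\le2$. The field $b^{(k)}$ maximizes $\langle b,s^{(k)}\rangle-\frac12\langle w(\mu^{(k-1)}),|b|^2\rangle$ over $B$. By strong concavity, the value at $b$ is smaller by at least $\frac12\langle w(\mu^{(k-1)}),t^2\rangle$. Since $\frac12\big||b|^2-|b^{(k)}|^2\big|\le t$, we obtain
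$$\Psi_k(\mu,b)-\Psi_k(\mu,b^{(k)})\le\sum_i\nu_i\Big\langle|a_i|,\ t\,|\mu_i^{(k)}-\mu_i^{(k-1)}|+t\,|\mu_i-\mu_i^{(k-1)}|-\tfrac12t^2\mu_i^{(k-1)}\Big\rangle .$$
For $r,r'\ge0$ and $h=\sqrt r-\sqrt{r'}$ we have
$$t|r-r'|\le2t\sqrt{r'}\,|h|+2h^2\le\tfrac14t^2r'+6h^2 .$$
So the preceding difference is at most
$$6H(\mu^{(k)},\mu^{(k-1)})+6H(\mu,\mu^{(k-1)})\le18H(\mu^{(k)},\mu^{(k-1)})+12H(\mu,\mu^{(k)}).$$
Together with (5), this bounds the left-hand side of (4) by $\Psi_k(\mu^{(k)},b^{(k)})+18H(\mu^{(k)},\mu^{(k-1)})$. The functions $\Psi_k$ and $\Psi_{k-1}$ agree at $(\mu^{(k)},b^{(k)})$, so the induction hypothesis gives (4).

Finally, choose $b\in B$ with $\langle b,d(\bar\mu^{(k)})\rangle=\|d(\bar\mu^{(k)})\|_1$ in (4). The assertion follows from the convexity of $G$ and from $\mathcal L(\mu,b^{(m)})\le F(\mu)$. ∎

### 2.2 Alternating split Bregman algorithm

Let $E(u)=\frac12\|u-f\|_2^2+\|Du\|_1$ for a linear operator $D$, and let $\gamma$ be a positive function on $\Omega$. Starting from $u^{(0)}$ and $b^{(0)}=0$, the alternating split Bregman algorithm reads, after elimination of the splitting variable,
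$$\begin{aligned}
b^{(k+1)}&=\text{projection of }b^{(k)}+Du^{(k)}\text{ onto }\{|b|\le\gamma\},\\
0&=u^{(k+1)}-f+D^*\gamma^{-1}\big(2b^{(k+1)}-b^{(k)}+D(u^{(k+1)}-u^{(k)})\big).
\end{aligned}\tag{6}$$
For constant $\gamma$ and $u^{(0)}=f$ this is Algorithm I of (Setzer 2011) with coupled shrinkage. The following estimate is standard, cf. (Chambolle and Pock 2011; Jacobs et al 2019).

**Proposition 1** *For every image $v$,*
$$E(\bar u^{(k)})\le E(v)+\frac1k\sum_x\Big(\gamma+\frac{|D(v-u^{(0)})|^2}{\gamma}\Big)(x).$$

Proof: Let $p\in B$ and $\mathcal L(u,p)=\frac12\|u-f\|_2^2+\langle p,Du\rangle$. Put $p^{(m)}=b^{(m)}/\gamma$, $t^{(m)}=\gamma^{1/2}p^{(m)}+\gamma^{-1/2}Du^{(m)}$ and $t=\gamma^{1/2}p+\gamma^{-1/2}Dv$. The two lines of (6) give
$$\begin{aligned}
\mathcal L(u^{(m)},p)-\mathcal L(u^{(m)},p^{(m)})&\le\langle t^{(m)}-t^{(m-1)},\gamma^{1/2}(p-p^{(m)})\rangle,\\
\mathcal L(u^{(m)},p^{(m)})-\mathcal L(v,p^{(m)})&\le\langle t^{(m)}-t^{(m-1)},\gamma^{-1/2}D(v-u^{(m)})\rangle .
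\end{aligned}$$
Their sum is at most $\frac12\|t-t^{(m-1)}\|_2^2-\frac12\|t-t^{(m)}\|_2^2$. Sum over $m$ and maximize over $p$. ∎

## 3 Application to image denoising

From now on $\Omega=(\mathbb Z/n\mathbb Z)^2$ with $n=2^J$ and $N=n^2$. Distances $|x-x'|$ are periodic maximum-norm distances. Constants are not penalized, so we assume that $f$ has mean zero. We denote the minimizer by $\hat u$ and the minimum by $\hat E$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the numbers $q,A$ of (7) in Section 3.1 and is absolute elsewhere.

Our undecimated frames consist of mean-zero images $\psi_i$ with index $i=(j,x,e)$. Here $1\le j\le J$ is the level, $x\in\Omega$ the position and $e\in\{1,2,3\}$ the orientation. All norms and inner products of coefficient vectors carry the weights $\nu_i=4^{-j}$. We put
$$(Wu)_i=\langle u,\psi_i\rangle,\qquad W^*c=\sum_i\nu_ic_i\psi_i,$$
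and assume the Parseval property $W^*Wu=u$ for mean-zero $u$. In the notation of (Setzer 2011), the frame matrix has rows $\sqrt{\nu_i}\,\psi_i$ and the thresholds are $\lambda\sqrt{\nu_i}$. Soft shrinkage with threshold $t$ is denoted by $S_t$.

A *cell* of level $j$ is a square $Q=x_Q+[0,2^j)^2$ with corner $x_Q\in2^j\mathbb Z^2$. We write $i\in Q$ if $i$ has level $j$ and position in $Q$. The indices of each cell have total weight $3$. Let
$$u_Q^*:=\max_{i\in Q}|(Wu)_i| .$$

### 3.1 Besov-norm regularization

After dividing $f$ by $\lambda$, the discrete version of (1) is $E(u)=\frac12\|u-f\|_2^2+\|Wu\|_1$. The following method is Algorithm III of (Setzer 2011).

**Algorithm II (Iterated Frame Shrinkage)**
Initialization: $u^{(0)}:=f$, $b^{(0)}:=0$.
For $k=0,1,\dots$ compute
$$d^{(k+1)}:=S_1(b^{(k)}+Wu^{(k)}),\quad b^{(k+1)}:=b^{(k)}+Wu^{(k)}-d^{(k+1)},\quad u^{(k+1)}:=W^*d^{(k+1)}.$$

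In the spirit of (Gröchenig 2004), we call the frame *localized* if for some $q\in(0,1)$ and $A\ge1$
$$\sum_{Q'}\Gamma(Q,Q')^q\le A\quad\text{for all }Q,\qquad\Gamma(Q,Q'):=\max_{i\in Q,\,i'\in Q'}|\langle\psi_i,\psi_{i'}\rangle|.\tag{7}$$
The symmetric matrix $\Gamma$ is then bounded on $\ell_1$ and $\ell_2$.

**Remark 1** Smooth wavelets with two vanishing moments satisfy (7) uniformly in $n$. Precisely, suppose that $\psi_{j,x,e}$ is the periodization of a filter which is supported within distance $O(2^j)$ of $x$, has size $O(2^{-j})$ and second differences $O(2^{-3j})$, and annihilates affine functions. By Taylor expansion, $\Gamma=O(8^{-m})$ for cells $m$ levels apart. Each cell interacts with $O(4^m)$ such cells, so every $q\in(2/3,1)$ is admissible.

**Theorem 2** *Under (7) there are $C,\alpha>0$, depending only on $q$ and $A$, such that Algorithm II satisfies*
$$E(u^{(k)})\le(1+Ck^{-\alpha})\,\hat E\qquad\text{for all }f\text{ and }k\ge1.$$

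Proof: 1. By (Setzer 2011, Proposition 2), $u^{(k)}=f-W^*b^{(k)}$, and $b^{(k)}$ is the projected gradient iteration with step one for maximizing
$$\mathcal D(b):=\min_u\big\{\tfrac12\|u-f\|_2^2+\langle b,Wu\rangle\big\}\quad\text{over }\|b\|_\infty\le1 .$$
For every feasible $b$, (Beck and Teboulle 2009, Lemma 2.3) states that
$$\mathcal D(b)-\mathcal D(b^{(m)})\le\tfrac12\|b-b^{(m-1)}\|_2^2-\tfrac12\|b-b^{(m)}\|_2^2 .\tag{8}$$
Thus $\mathcal D(b^{(m)})$ is nondecreasing, and $\mathcal D(b^{(k)})\ge\mathcal D(b)-\|b\|_2^2/(2k)$. Maximizing over $b$ and exchanging minimum and maximum gives
$$\hat E\ge\mathcal D(b^{(k)})\ge E_k:=\min_{u,d}\big\{\tfrac12\|u-f\|_2^2+\|d\|_1+\tfrac k2\|Wu-d\|_2^2\big\}.\tag{9}$$

2. Put
$$s_0=\frac{1-q}{q},\qquad s=\frac{s_0}{3A(2A)^{s_0}},\qquad a=\frac1{4+1/s},\qquad\varepsilon=k^{-a}.$$
We show that $\hat E-E_k\lesssim\varepsilon\hat E$. Let $(u,d)$ attain $E_k$, and put $c=Wu$ and $r=c-d$. Then $d=S_{1/k}(c)$, $\|d\|_1\le\hat E$ and $\|r\|_2^2\le2\hat E/k$. From $c=WW^*c$ we get
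$$u_Q^*\le\sum_{Q'}\Gamma(Q,Q')\sum_{i\in Q'}\nu_i(|d_i|+|r_i|).$$
By Chebyshev's inequality, the set $\mathcal Q$ of cells with $u^*_Q>\varepsilon^2$ has $\lesssim\varepsilon^{-2}\hat E$ elements.

We construct a slowly varying majorant of $1_{\mathcal Q}$ by the iteration of Rubio de Francia (1984). Let $\Gamma_q$ be the entrywise $q$-th power of $\Gamma$, and put $h=\sum_{m\ge0}(\Gamma_q/2A)^m1_{\mathcal Q}$. Then
$$h\ge1\text{ on }\mathcal Q,\qquad\sum_Qh(Q)\le2\,\#\mathcal Q,\qquad\Gamma(Q,Q')^q\,h(Q')\le2A\,h(Q).$$
Let $t$ be $\varepsilon h^{-s}$ clipped to $[\varepsilon,1+\varepsilon]$, and let $\theta=1+\varepsilon-t$. Then $0\le\theta\le1$, $\theta=1$ on $\mathcal Q$, and $\theta$ is nonzero on $\lesssim\varepsilon^{-2-1/s}\hat E$ cells.

If $\Gamma(Q,Q')>0$ and $\rho=2A\,\Gamma(Q,Q')^{-q}$, then
$$|\theta(Q)-\theta(Q')|\le t(Q')(\rho^s-1)\le t(Q')\,\frac s{s_0}\,\rho^{s_0}.$$
Since $\Gamma\rho^{s_0}=(2A)^{s_0}\Gamma^q$, the choice of $s$ yields
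$$\omega(Q'):=\theta(Q')+3\sum_Q\Gamma(Q,Q')|\theta(Q)-\theta(Q')|\le\theta(Q')+t(Q')=1+\varepsilon .$$
Moreover, $\omega\lesssim\theta+\Gamma\theta$, so $\sum_Q\omega(Q)^2\lesssim\varepsilon^{-2-1/s}\hat E$.

Regard $\theta$ and $\omega$ as functions of the index, and set $v=W^*(\theta c)$. Using $c=WW^*c$ again,
$$(Wv)_i=\theta_ic_i+\sum_{i'}\nu_{i'}\langle\psi_i,\psi_{i'}\rangle(\theta_{i'}-\theta_i)c_{i'} .$$
Therefore
$$\|Wv\|_1\le\|\omega c\|_1\le(1+\varepsilon)\|d\|_1+\|\omega\|_2\|r\|_2\le\|d\|_1+C\varepsilon\hat E .$$
Where $\theta<1$ we have $|d|\le|c|\le\varepsilon^2$. Hence $\|u-v\|_2^2\le2\varepsilon^2\|d\|_1+2\|r\|_2^2\lesssim\varepsilon^2\hat E$. As $\|u-f\|_2^2\le2\hat E$, it follows that $\hat E\le E(v)\le E_k+C\varepsilon\hat E$. With (9),
$$\hat E-\mathcal D(b^{(k)})\lesssim k^{-a}\hat E .\tag{10}$$

3. We pass to the primal value. The step lengths $\|b^{(m)}-b^{(m-1)}\|_2$ do not increase, because the iteration is nonexpansive. Insert $b=b^{(m-1)}$ in (8), sum over $k/2<m\le k$ and use (10). This gives
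$$\|b^{(k)}-b^{(k-1)}\|_2^2\lesssim k^{-1-a}\hat E,\qquad\text{and hence}\qquad\|b^{(k)}\|_2^2\lesssim k^{1-a}\hat E .$$
Now let $u,b,d$ denote the $k$-th iterates. The residual $r:=Wu-d$ equals $(I-WW^*)(b^{(k)}-b^{(k-1)})$, so $\|b\|_2\|r\|_2\lesssim k^{-a}\hat E$. On the support $Z$ of $d$ we have $b=\operatorname{sgn}d$. Thus $Z$ has weight at most $\|b\|_2^2$, and
$$\tfrac12\|u-f\|_2^2+\|d\|_1=\mathcal D(b)-\langle b,r\rangle\le(1+Ck^{-a})\hat E .\tag{11}$$

Put $\sigma=k^{-a/2}$, and call a cell *heavy* if its indices in $Z$ have weight at least $\sigma$. Since $Wu=WW^*d$, we have $\sum_Qu_Q^*\lesssim\|d\|_1\lesssim\hat E$. The $\ell_1$ norm of $d=Wu-r$ outside the heavy cells is therefore at most
$$\sigma\sum_Qu_Q^*+\|b\|_2\|r\|_2\lesssim\sigma\hat E .$$
Let $\mathcal T$ consist of the cells $Q$ with $\Gamma(Q,Q')\ge\sigma$ for some heavy $Q'$. By (7), $\#\mathcal T\le A\sigma^{-2}\|b\|_2^2$. On $\mathcal T$, the $\ell_1$ norm of $Wu=d+r$ is at most
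$$\|d\|_1+C\sigma^{-1}\|b\|_2\|r\|_2\le\|d\|_1+C\sigma\hat E .$$
Outside $\mathcal T$, the $\ell_1$ norm of $Wu=WW^*d$ is $\lesssim\sigma^{1-q}\|d\|_1+\sigma\hat E$, again by (7). Together with (11), this proves the theorem with $\alpha=a(1-q)/2$. ∎

### 3.2 Total variation regularization

We discretize the gradient either by forward differences or by the three high-pass filters $\mathcal H_1$ of the one-level Haar frame, as in (Setzer 2011, Section 3.2). Let $D$ be $1/8$ times this operator. After dividing $f$ by $8\lambda$, the functional (2) becomes
$$E(u)=\tfrac12\|u-f\|_2^2+\|Du\|_1 .\tag{12}$$
In both cases $Du(x)$ is a fixed linear function of the differences within one $2\times2$ block. If $V(u)$ is the sum of all absolute horizontal and vertical differences, then $V(u)\lesssim\|Du\|_1\le V(u)/8$.

Now let $\psi_{j,x,e}$ be the three Haar functions with values $\pm2^{-j}$ on $x+[0,2^j)^2$. They satisfy $V(\psi_i)\le8$ and thus $\|D\psi_i\|_1\le1$. Since $f-\hat u=D^*\hat b$ for some $\hat b\in B$, it follows that
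$$|Wf-W\hat u|\le1 .\tag{13}$$
Let $A_ju(x)$ be the mean of $u$ over $x+[0,2^j)^2$, and let $P_j=A_j^*A_j$. Averaging the orthonormal Haar expansion over all shifts gives
$$\sum_{x,e}4^{-j}\langle u,\psi_{j,x,e}\rangle\psi_{j,x,e}=(P_{j-1}-P_j)u,\qquad P_0=I,\quad DP_J=0 .\tag{14}$$

The next lemma is proved in the Appendix. Its first part rests on the weak-type inequality of (Cohen et al 2003).

**Lemma 1** *For every image $u$ and $t>0$,*
$$\#\{Q:u_Q^*>t\}\lesssim\|Du\|_1/t,\qquad\sum_Q(u_Q^*)^2\lesssim\|u\|_2^2 .$$
*Moreover, for $1\le j<J$ and $x'\in\Omega$,*
$$|P_jDu(x')|\lesssim4^{-j}\max\big\{|\langle u,\psi_{j+1,x,e}\rangle|:\ |x-x'|\le2^{j+1},\ e=1,2,3\big\}.\tag{15}$$

Integrating the first estimate yields
$$\sum_i\nu_i\min\{|(W\hat u)_i|,t\}^2\lesssim t\hat E .\tag{16}$$

Fix an integer $L\ge8$. A cell is *significant* if $f_Q^*>L^{-2}$. Let $X$ be the set of corners of significant cells, and let $X_j$ be the set of corners of those whose level differs from $j$ by at most $2L$. A cell $Q$ of level $j$, together with its indices, is *active* if
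$$\operatorname{dist}(x_Q,X)\le2L\,2^j\qquad\text{and}\qquad\operatorname{dist}(x_Q,X_j)\le2^{j+3L}.\tag{17}$$
With the first condition alone, one isolated detail would activate cells on all $J$ levels. The second condition prevents this.

**Lemma 2** *The number of active cells is $\lesssim L^7\hat E$.*

Proof: Apply the first estimate of Lemma 1 to $\hat u$ and the second to $f-\hat u$. This shows that the number $M$ of significant cells is $\lesssim L^4\hat E$.

We continue with a packing argument of the kind used for well-separated pairs (Callahan and Kosaraju 1995). Let $N_j\le M$ be the largest size of a subset of $X$ with mutual distances at least $2^j$. Let $Y_j$ be a maximal such subset of $\{x\in X:\operatorname{dist}(x,X_j)\le2^{j+3L+1}\}$. By (17), the corner of each active cell of level $j$ is within $(2L+1)2^j$ of $Y_j$. So there are $\lesssim L^2\,\#Y_j$ of them.

Put $j'=j+3L+4$, and take $N_{j'}$ points of $X$ with mutual distances at least $2^{j'}$. Each point of $X_j$ has at most one of them within distance $2^{j+3L+2}$. Delete these points and add $Y_j$. The resulting set has mutual distances at least $2^j$, so
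$$\#Y_j\le\#X_j+N_j-N_{j'} .$$
Summing over $j$ gives $\sum_j\#Y_j\le(4L+1)M+(3L+4)M$. ∎

Let $z^{(0)}:=S_1(Wf)$ be the coefficients of the ordinary frame shrinkage.

**Theorem 3** *There is a coefficient vector $y$, supported on the active indices, with*
$$\|y\|_\infty\le2,\qquad\|y\|_1\lesssim\hat E\log L,\qquad\|y\|_2^2\lesssim\hat E,$$
*such that $z=z^{(0)}+y$ satisfies*
$$\tfrac12\|z-Wf\|_2^2+\|DW^*z\|_1\le\Big(1+C\,\frac{\log L}{L}\Big)\hat E .\tag{18}$$

Since $W^*$ is nonexpansive, the left-hand side of (18) is at least $E(W^*z)$.

Proof: Put $c=Wf$ and $\hat c=W\hat u$. We will take $z=\theta\hat c$ for a slowly varying cutoff $\theta$. By Lemmas 1 and 2,
$$\Sigma:=\sum_{Q\text{ active}}\min\{\hat u_Q^*,2\}\lesssim\int_0^2\min\{L^7\hat E,\hat E/t\}\,dt\lesssim\hat E\log L .\tag{19}$$
By (13), $\hat u_Q^*\le2$ whenever $Q$ is not significant.

1. *The cutoff.* If no cell is significant, take $\theta=0$ and continue with step 3. Otherwise define, with minima over the significant cells $Q$ of level $j_Q$,
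$$r(x)=\min_Q\Big(2^{j_Q-2}+\frac{|x-x_Q|}{L}\Big),\qquad\delta_j(x)=\min_Q\frac{(2^j+2^{j_Q}+|x-x_Q|)^2}{2^{j+j_Q}} .$$
With $\chi(t)=\min\{1,\max\{0,2-t\}\}$, put for $1\le j\le J$
$$\Theta_j=\chi(2^{1-j}r),\qquad\eta_j=\chi(L^{-1}\log_2\delta_j),\qquad\theta_j=\Theta_j\eta_j,$$
and let $\Theta_0=\theta_0=0$. For $i=(j,x,e)$ set $z_i=\theta_j(x)\hat c_i$.

The function $r$ is $L^{-1}$-Lipschitz. The function $\log_2\delta_j$ is $3\cdot2^{-j}$-Lipschitz and changes by at most $1$ from one level to the next. Hence
$$|\theta_j(x)-\theta_j(x')|\le\frac5L\,2^{-j}|x-x'|,\qquad|\eta_{j+1}-\eta_j|\le\frac1L .\tag{20}$$
Suppose that a cell $Q$ of level $j$ contains a point within distance $2^j$ of $x'$, so that $|x'-x_Q|\le2^{j+1}$. Then the following holds.

(a) If $Q$ is significant, then $\theta_j(x')=\eta_j(x')=1$, and $\eta_{j-1}(x')=1$ if $j\ge2$. Indeed, $r(x')\le2^{j-1}$, and both $\delta_j(x')$ and $\delta_{j-1}(x')$ are at most $32$.

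(b) If $\theta_j(x')>0$ or $\theta_{j-1}(x')>0$, then $Q$ is active. Indeed, $\theta_l(x')>0$ implies $\operatorname{dist}(x',X)<L2^l$ and $\delta_l(x')<4^L$. The latter provides a significant cell whose level differs from $l$ by less than $2L$ and whose corner is within $2^{l+2L}$ of $x'$.

2. *The total variation.* The field $D\psi_{j,x,e}$ vanishes at $x'$ unless $|x-x'|\le2^j$. In the sum defining $DW^*z(x')$ we replace $\theta_j(x)$ by $\theta_j(x')$. By (a) and (b), this changes only terms from active cells which are not significant. By (20) and $\|D\psi_i\|_1\le1$, the resulting error has $\ell_1$ norm at most $15\Sigma/L$.

By (14) and summation by parts, the remaining field is
$$\sum_{j=1}^J\theta_j\,(P_{j-1}-P_j)D\hat u=\sum_{j=0}^{J-1}\eta_{j+1}\alpha_j\,P_jD\hat u+\sum_{j=1}^{J-1}\Theta_j(\eta_{j+1}-\eta_j)\,P_jD\hat u,\tag{21}$$
where $\alpha_j=\Theta_{j+1}-\Theta_j\ge0$ and $\sum_j\alpha_j\le1$.

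The operator $P_j$ is a symmetric average over distances less than $2^j$. Thus the first sum on the right has $\ell_1$ norm at most $\langle\sum_jP_j\alpha_j,|D\hat u|\rangle$. We have $P_0\alpha_0=\alpha_0$. For $j\ge1$, the function $\alpha_j$ vanishes unless $2^{j-1}<r<2^{j+1}$. So $P_j\alpha_j-\alpha_j$ vanishes unless $2^{j-2}<r<2^{j+2}$, and it is at most $3/L$. At each pixel this concerns at most four levels. Consequently,
$$\sum_jP_j\alpha_j\le1+12/L .$$

In the second sum, the factor $\Theta_j(\eta_{j+1}-\eta_j)$ is at most $1/L$ in modulus. If it is nonzero at $x'$, then $\theta_j(x')>0$ or $\theta_{j+1}(x')>0$. By (a) and (b), the cells of level $j+1$ which occur in (15) are then active and not significant. Each of them occurs for $\lesssim4^j$ pixels $x'$. So the second sum has $\ell_1$ norm $\lesssim\Sigma/L$. Altogether,
$$\|DW^*z\|_1\le\|D\hat u\|_1+C\,\frac{\log L}{L}\,\hat E .\tag{22}$$

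3. *The data term.* At each index,
$$\tfrac12(\theta\hat c-c)^2-\tfrac12(\hat c-c)^2\le(1-\theta)\big(\hat c\,c-\tfrac12\hat c^2\big).$$
If $\theta<1$, then $|c|\le L^{-2}$ by (a). The right-hand side can therefore be positive only if $|\hat c|<2L^{-2}$, and it is at most $|\hat c|\,|c-\hat c|+\frac12\hat c^2$. We have $\|c-\hat c\|_2^2=\|f-\hat u\|_2^2\le2\hat E$. The Cauchy-Schwarz inequality and (16) give
$$\tfrac12\|z-c\|_2^2\le\tfrac12\|\hat u-f\|_2^2+C\hat E/L .$$
Together with (22), this proves (18).

4. *The correction.* Let $y=z-z^{(0)}$. By (a) and (b), it is supported on active indices. The number $z^{(0)}_i$ is the point of $[c_i-1,c_i+1]$ closest to zero, and this interval contains $\hat c_i$ by (13). Hence $|y_i|\le\min\{|\hat c_i|,2\}$ where $\theta=1$. Where $\theta<1$ we have $z_i^{(0)}=0$ and $|\hat c_i|\le2$, so the same bound holds. The norm estimates now follow from (19) and (16). ∎

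The correction $y$ depends on the unknown minimizer, but the active set depends only on $f$. We can therefore search for the correction with Algorithm I. Written out, this is again a frame shrinkage.

**Algorithm III (Multilevel Frame Shrinkage for (12))**
Initialization: Choose $K\ge8$ and determine the active indices for $L:=K$. Put $\beta:=K^{-7}$, $z^{(0)}:=S_1(Wf)$, $u^{(0)}:=W^*z^{(0)}$ and $m_i:=2\beta$.
For $k=1,\dots,K$:

1. With $s:=D\big(u^{(k-1)}+\sum_{l=1}^{k-1}u^{(l)}\big)$, set
$$b^{(k)}:=s\Big/\max\Big\{|s|,\ \sum_{i\text{ active}}\nu_im_i|D\psi_i|\Big\}.$$
2. For each active $i$, put $\sigma_i:=2\beta\exp\big(-\tfrac1{60}\langle|D\psi_i|,|b^{(k)}|^2\rangle\big)$, define $y_i$ by
$$y_i+\frac{30}k\operatorname{arsinh}\frac{y_i}{\sigma_i}=\big(W(f-D^*\bar b^{(k)})\big)_i-z_i^{(0)},\tag{23}$$
and set $m_i:=(y_i^2+\sigma_i^2)^{1/2}$. For the other indices put $y_i:=0$.
3. Set $u^{(k)}:=W^*(z^{(0)}+y)$.

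Output: $\bar u^{(K)}$.

Equation (23) defines a smooth, odd and increasing shrinkage function.

**Theorem 4** *There is an absolute constant $C$ such that for every $n=2^J$, every image $f$ and every $K\ge8$, the output of Algorithm III satisfies*
$$E(\bar u^{(K)})\le\Big(1+C\,\frac{\log^2K}K\Big)\hat E,\qquad\|\bar u^{(K)}-\hat u\|_2^2\le2C\,\frac{\log^2K}K\,\hat E .$$
*The initialization and each step need $O(N\log N)$ arithmetic operations and evaluations of scalar functions, including the shrinkage function (23).*

Proof: In Section 2.1, take two variables $\mu_{i,\pm}$ for each active index, with fields $\pm D\psi_i$ and $d_0=Du^{(0)}$. Put $y=\mu_+-\mu_-$ and $G(\mu)=\frac12\|z^{(0)}+y-Wf\|_2^2$. The optimality conditions for $\mu^{(k)}$ give $\mu_{i,\pm}=\frac12\sigma_ie^{\pm\xi_i}$ with
$$30\,\xi_i+k\big(z^{(0)}+y-W(f-D^*\bar b^{(k)})\big)_i=0 .$$
Thus $y_i=\sigma_i\sinh\xi_i$ solves (23), and $\mu_{i,+}+\mu_{i,-}=m_i$. So Algorithm III is an instance of Algorithm I, and $E(\bar u^{(K)})\le F(\bar\mu^{(K)})$.

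Apply Theorem 1 with $\mu_\pm$ equal to the positive and negative parts of the vector $y$ from Theorem 3. Then $F(\mu)$ is the left-hand side of (18). By Lemma 2,
$$\mathrm{KL}(\mu,\beta)\le\|y\|_1\log\frac2\beta+2\beta\sum_{i\text{ active}}\nu_i\lesssim\hat E\log^2K .$$
This proves the first estimate. The second follows from the strong convexity of $E$.

On each level, the filters $\psi_i$ and $|D\psi_i|$ are linear combinations of boundedly many indicator functions of rectangles. All convolutions can thus be done by running sums in $O(N)$ operations per level. The test (17) needs two distance transforms per level. ∎

Both estimates are invariant under the scaling which led to (12). They therefore hold for every $\lambda>0$ with the same constant.

### 3.3 Comparison with split Bregman and multistep algorithms

We now show that the classical algorithms for (12) have no uniform rate. By a *dual first-order method* we mean one which starts from the zero field and returns $f-D^*b$, where each step uses a fixed number of the following operations: evaluation of $D(f-D^*b)$, projection onto $B$, and linear combination with coefficients bounded independently of $n$ and $f$. This covers the forward-backward method, FISTA (Beck and Teboulle 2009) and the algorithm of (Nesterov 2005), with their usual step lengths.

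**Proposition 2** *For every $k$ and every dual first-order method there is an image $f$ such that*
$$E(u^{(m)})\ge\tfrac54\hat E>0\qquad\text{for all }m\le k,$$
*both for this method and for the alternating split Bregman algorithm (6) with $u^{(0)}=f$ and any constant $\gamma>0$.*

Proof: Put $\Delta=D^*D$. Let $f=f_1+f_2$, where $f_1$ is a multiple of $\Delta1_{\{0\}}$, $f_2$ is a multiple of $\cos(2\pi x_1/n)$, and $\|f_1\|_2=\|f_2\|_2=s$.

By Lemma 1, the $l$-th largest value of $u_Q^*$ is $\lesssim\|Du\|_1/l$. Hence $\|u\|_2\lesssim\|Du\|_1$ for mean-zero $u$. For a small absolute constant $s$ we thus have $\langle f,u\rangle\le\|Du\|_1$ for all $u$, which means $\hat u=0$. As $n\to\infty$,
$$\|Df_2\|_2\to0,\qquad\langle f_1,f_2\rangle\to0,\qquad\hat E\to s^2 .$$
Let $e^{(m)}=f-u^{(m)}$. It suffices to show that, for large $n$, $|\langle e^{(m)},f_l\rangle|\le s^2/8$ holds for $l=1$ or $l=2$. Indeed, this gives $\|u^{(m)}\|_2^2\ge\hat E/2$, and $E(u)\ge\hat E+\frac12\|u\|_2^2$.

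By (6),
$$(\gamma+\Delta)e^{(m+1)}=\Delta e^{(m)}+D^*(2b^{(m+1)}-b^{(m)}),\qquad e^{(0)}=0 .$$
For both discretizations $\Delta$ is a weighted graph Laplacian. By the maximum principle, $\Delta(\gamma+\Delta)^{-1}$ has norm at most $2$ on $\ell_\infty$. Since $|b^{(m)}|\le\gamma$, we get $\|\Delta e^{(m)}\|_\infty\lesssim2^k\gamma$. This proves the claim with $l=1$ for all $\gamma$ below some $\gamma_0(k)>0$.

For $\gamma\ge\gamma_0$, write $e^{(m)}=D^*p^{(m)}$ with $p^{(0)}=0$ and
$$p^{(m+1)}=(\gamma+DD^*)^{-1}\big(DD^*p^{(m)}+2b^{(m+1)}-b^{(m)}\big).$$
Together with $\|b^{(m+1)}\|_2\le\|b^{(m)}\|_2+\|Du^{(m)}\|_2$, this bounds $\|p^{(m)}\|_2$ for $m\le k$ independently of $n$ and $\gamma$. Hence $\langle e^{(m)},f_2\rangle=\langle p^{(m)},Df_2\rangle\to0$. The iterates of a dual first-order method are likewise bounded in $\ell_2$ independently of $n$, so the same argument applies. ∎

The example has details on two distant scales, and no constant $\gamma$ suits both. This is a strong form of the sensitivity to $\gamma$ observed numerically in (Setzer 2011). Theorem 3 shows how to adapt the parameter locally.

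**Corollary 1** *Let $L\ge8$ and suppose that some cell is active. Put*
$$w=\sum_{i\text{ active}}\nu_i|D\psi_i|,\qquad\gamma=L^{-7/2}\big(w+\|w\|_1/N\big).$$
*Then the algorithm (6), started from $u^{(0)}=W^*S_1(Wf)$, satisfies*
$$E(\bar u^{(k)})\le\Big(1+C\,\frac{\log L}L\Big)\hat E\qquad\text{for all }k\ge L^{9/2},$$
*with an absolute constant $C$.*

Proof: Take $v=W^*(z^{(0)}+y)$ from Theorem 3. By the Cauchy-Schwarz inequality, $|D(v-u^{(0)})|^2\le w\sum_i\nu_iy_i^2|D\psi_i|$. Hence
$$\sum_x|D(v-u^{(0)})|^2/\gamma\le L^{7/2}\|y\|_2^2\lesssim L^{7/2}\hat E .$$
Lemma 2 gives $\sum_x\gamma\lesssim L^{7/2}\hat E$. Now apply Proposition 1. ∎

If no cell is active, then $u^{(0)}$ already satisfies this bound by Theorem 3.

## 4 Conclusions

For periodic two-dimensional images, we have obtained near minimizers with constant $1+\varepsilon$ from a number of frame shrinkage steps which does not depend on the image, the resolution or $\lambda$. For the Besov-norm model with a localized frame, the original iterated frame shrinkage suffices. For the total variation model, the classical algorithms started from the data fail, while a multilevel Haar frame shrinkage succeeds in $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ steps.

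We do not claim that these rates are optimal. The constants have not been optimized, and we have not tested the algorithms numerically. The proof of Theorem 3 uses that normalized Haar functions have bounded total variation on all levels. This is special to two dimensions, so volume data would need a further argument.

## Appendix: Proof of Lemma 1

We may assume that $u$ has mean zero.

1. For a square $U\subset\mathbb R^2$ put $\omega_U(g)=|U|^{-3/2}\int_U\int_U|g(x)-g(x')|\,dx\,dx'$. By (Cohen et al 2003, Theorem 4.1), every compactly supported $g\in BV(\mathbb R^2)$ satisfies
$$\#\{U\text{ dyadic}:\ \omega_U(g)>t\}\lesssim|g|_{BV}/t .$$
The same holds for the nine dyadic grids shifted by thirds, and every square is contained in a square of comparable size from one of these grids. See (Li et al 2024, Proposition 2.3 and Lemma 2.4); the statement there for smooth functions extends to $BV$ by mollification.

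Let $g$ be the periodic, piecewise constant extension of $u$ on $[0,2n)^2$, and zero elsewhere. The sum of $|u|$ along any row or column is at most $\|u\|_1/n+V(u)\lesssim V(u)$. Hence $|g|_{BV}\lesssim\|Du\|_1$.

The Haar functions of a cell $Q$ of level $j$ are supported in $x_Q+[0,2^{j+1})^2$. Choose a grid square $U$ of comparable size which contains this set. The Haar functions have mean zero and modulus $2^{-j}$, so $u_Q^*\lesssim\omega_U(g)$. Each $U$ is chosen for boundedly many $Q$. This proves the first estimate.

2. For each cell choose a frame element $\varphi_Q$ which attains $u_Q^*$. On each level their supports have bounded overlap. Let $u=\sum_lu_l$ be the orthogonal decomposition into the levels of the ordinary Haar basis, and let $Q$ have level $j$.

If $l\le j$, only those cells of level $l$ on which $\varphi_Q$ is not constant contribute to $\langle u_l,\varphi_Q\rangle$. They cover $\lesssim2^{j+l}$ pixels. Thus $|\langle u_l,\varphi_Q\rangle|^2\lesssim2^{l-j}\sum_{\operatorname{supp}\varphi_Q}u_l^2$.

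If $l>j$, then $u_l$ is constant on the cells of level $l-1$. So only those $\varphi_Q$ contribute whose support crosses a boundary of such a cell. These supports carry a fraction $\lesssim2^{j-l}$ of $\|u_l\|_2^2$.

In both cases
$$\Big(\sum_{Q\text{ of level }j}|\langle u_l,\varphi_Q\rangle|^2\Big)^{1/2}\lesssim2^{-|j-l|/2}\|u_l\|_2 .$$
The second estimate follows from Young's inequality for convolutions.

3. By telescoping, the horizontal difference of $P_ju=A_j^*A_ju$ at $x'$ equals
$$4^{-j}\sum_{x_2=x_2'-2^j+1}^{x_2'}\big(A_ju(x_1'+1,x_2)-A_ju(x_1'+1-2^j,x_2)\big).$$
Each of the $2^j$ summands is the difference of the means of $u$ over two adjacent quarters of a square of side $2^{j+1}$. It therefore equals $2^{-j}$ times a signed sum of two Haar coefficients of that square. Vertical differences are treated in the same way. Since $P_jDu(x')=DP_ju(x')$ involves only the differences in one $2\times2$ block, (15) follows. ∎
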